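# K-armed Kemeny Bandits: Near-Linear to Elect, Quadratic to Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits where the best arm is the Kemeny winner of an arbitrary preference matrix. Suppose that this winner is unchanged when every entry moves by less than $\Lambda$. We propose an algorithm which finds it after $\tilde{\mathcal O}(K/\Lambda^2)$ duels, whereas previous guarantees were quadratic in the number $K$ of arms. We also show that an algorithm which must decide when to stop, without being told $\Lambda$, needs $\Omega(K^2/\Lambda^2)$ duels. Both rates are optimal up to logarithmic factors.

## 1. Introduction

A dueling bandit learns about $K$ arms by comparing them two at a time (Yue et al., 2012). When the answers come from a crowd, majorities may be cyclic, and a voting rule is needed to say which arm is best.

Urvoy et al. (2013) attack these *voting bandits* with a generic algorithm, SAVAGE. If the decision is constant on a box of radius $\Lambda$ around the true matrix, SAVAGE stops after $\tilde{\mathcal O}(K^2/\Lambda^2)$ duels. They attribute the quadratic factor in their bounds to the lack of constraints on the matrix. They treat the Copeland and Borda rules, and name those of Slater and Kemeny as further possibilities.

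We ask how many duels Kemeny's rule needs when *the only assumption is that the winner is constant on such a box*. The rest of the optimal ranking may be arbitrarily unstable.

### 1.1. Kemeny bandits

Existing results approximate the Kemeny *score*. Kenyon-Mathieu & Schudy (2007) gave an approximation scheme, Ailon et al. (2014) showed that $K\,\mathrm{polylog}\,K$ comparisons suffice at fixed accuracy, and George & Dimitrakakis (2024) gave PAC algorithms which sample all pairs. Such guarantees do not determine the winner. Moving any arm to the top changes the score by less than $K$, while the tolerated error can be of order $K^2$.

Near-linear bounds are known when there is a Condorcet winner (see Saad et al., 2026). Without one, we know of no subquadratic bound for the Kemeny winner.

### 1.2. Electing and certifying

The answer depends on whether the algorithm must know that it is right. Fix a small $\Lambda$, let $K$ be large, and let the risk be $\delta\le\Lambda/K$, as in explore-then-exploit strategies. Up to absolute constants, the worst-case number of duels is

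$$\frac{K\log(1/\delta)}{\Lambda^2}\ \text{ if }\Lambda\text{ is given},\qquad \frac{K^2\log(1/\delta)}{\Lambda^2}\ \text{ if it is not.}$$

The first rate is that of an ordinary $K$-armed bandit. The second applies to every exact fixed-confidence method, including SAVAGE and those based on Track-and-Stop (Garivier & Kaufmann, 2016). Gaps between finding and verifying an answer were studied in other settings by Balcan et al. (2010) and Katz-Samuels & Jamieson (2020).

## 2. Main Problem Statement

A *preference matrix* $\boldsymbol\mu\in[0,1]^{K\times K}$ satisfies $\mu_{xy}+\mu_{yx}=1$. A duel $(x,y)$ returns an independent Bernoulli variable of mean $\mu_{xy}$. A ranking $\pi$ gives each arm $x$ a rank $\pi(x)$. It is *optimal* if it maximizes $\sum_{\pi(x)<\pi(y)}\mu_{xy}$, and its first arm is then a *Kemeny winner*. Let $B(\boldsymbol\mu,r)$ be the set of preference matrices at $l_\infty$ distance less than $r$ from $\boldsymbol\mu$.

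**Definition 1.** *An arm is an $\varepsilon$-winner if it is a Kemeny winner of some matrix in $B(\boldsymbol\mu,\varepsilon)$. The matrix has* radius *at least $\Lambda$ if it has exactly one $\Lambda$-winner.*

This is an additive analogue of certified solutions and stable instances (Makarychev & Makarychev, 2020; Bilu & Linial, 2012), imposed on the winner alone.

**Definition 2.** *An algorithm* elects *with parameters $(\varepsilon,\delta)$ if, on every matrix, it returns an $\varepsilon$-winner with probability at least $1-\delta$. It* certifies *with risk $\delta$ if, on every matrix with a unique Kemeny winner, it returns this winner with probability at least $1-\delta$.*

On a matrix of radius at least $\Lambda$, electing with $\varepsilon=\Lambda$ gives the exact winner. Certifying is the $(0,\delta)$-PAC requirement of Urvoy et al. (2013).

We need some notation. Put $a=\boldsymbol\mu-\frac12$, and write $\|\cdot\|$ for the $l_\infty$ norm. For a skew-symmetric matrix $b$ and a ranking $\pi$ of a set of arms, let
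$$V_b(\pi)=\tfrac12\sum_{\pi(x)<\pi(y)}b_{xy}.$$
Let $H^\pi_x(r)$ be the sum of $b_{zx}$ over the first $r-1$ arms $z\ne x$ of $\pi$. Moving $x$ alone to rank $r$ increases $V_b$ by $H^\pi_x(r)-H^\pi_x(\pi(x))$.

We write $\pi[p]$ for the set of the first $p$ arms, and $d(\sigma,\pi)$ for the number of pairs on which two rankings disagree. Finally, $J^\pi_{xy}=\operatorname{sgn}(\pi(y)-\pi(x))$, extended by zero to pairs involving an unranked arm.

## 3. The CLAMP Algorithm

Our algorithm, **CLAMP** *(Candidate Locking And Massive Pruning)*, discards most arms in each round, like median elimination (Even-Dar et al., 2002). Under Kemeny's rule, discarding losers can change the winner. CLAMP therefore *locks* each decision by tilting the matrix toward it. Each tilt outweighs all later ones together, and the last survivor is the exact winner of the tilted matrix.

Throughout, $\alpha_*$ is a sufficiently small absolute constant, $\varepsilon,\delta\in(0,1)$, and $L=\log\frac{K}{\varepsilon\delta}$.

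**Algorithm 1** CLAMP

1. Set $S:=\{1,\dots,K\}$, $P:=0$ and $\alpha:=\alpha_*\varepsilon$.
2. While $|S|>1$:
   - let $\pi:=\mathbf{Prune}(S,P,\alpha)$, an ordered list of $\lceil\alpha|S|\rceil$ arms;
   - let $S$ be the set of these arms, and set $P:=P+3\alpha J^\pi$ on $S\times S$;
   - set $\alpha:=\alpha/4$.
3. Return the remaining arm.

**Theorem 1.** *CLAMP elects with parameters $(\varepsilon,\delta)$. Its number of duels is always bounded by*
$$\mathcal O\left(\frac{KL}{\varepsilon^2}\log^5\frac2\varepsilon\right).$$
*If $\min\{L,\sqrt K\}\ge\varepsilon^{-33}$, it can be implemented with $\mathcal O(KL/\varepsilon^2)$ duels.*

Appendix A.1 contains the proof.

The radius is only needed in order to stop. Run CLAMP with parameters $(2^{-k},2^{-k}\delta)$ for $k=1,2,\dots$, and recommend the latest output. With probability at least $1-\delta$, every recommendation is correct after a time bounded as in the display above, with $\varepsilon=\Lambda$.

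### 3.1. Settled and locked rankings

**Definition 3.** *For a ranking $\pi$ of $n$ arms, consider the conditions*
$$V_b(\sigma)-V_b(\pi)\le\lambda\,d(\sigma,\pi)+\alpha^{14}n^2\quad\text{for all rankings }\sigma\text{ of these arms},\tag{1}$$
$$H^\pi_x(r)-H^\pi_x(\pi(x))\le\lambda|r-\pi(x)|+\alpha^7n\quad\text{for all }x,r.\tag{2}$$
*The ranking is $\alpha$-settled for $b$ if they hold with $\lambda=\alpha$, and $\alpha$-locked if they hold with $\lambda=-\alpha$.*

These conditions tolerate a constant fraction of misordered pairs. The main step of our analysis shows that such errors cannot propagate to the first rank.

**Lemma 1.** *Let $\|b\|\le1$, $\alpha_0\le\alpha_*$ and $\alpha_t/4\le\alpha_{t+1}\le\alpha_t$. Let $S_0$ contain all arms, and put $n_t=|S_t|$. Suppose that each $\pi_t$ is an $\alpha_t$-locked ranking of $S_t$ for $b$, and that $S_{t+1}=\pi_t[\lceil\alpha_tn_t\rceil]$. When $S_t$ is a singleton, its arm is first in every ranking of all arms which maximizes $V_b$.*

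The proof is in Appendix A.2.

### 3.2. The pruning step

Algorithm 2 computes only the top of a settled ranking. Its steps are specified by what they must achieve, and Appendix A.3 implements them with duels.

**Algorithm 2** $\mathbf{Prune}(S,P,\alpha)$, where $n=|S|$, $n'=\lceil\alpha n\rceil$ and $b=a+P$

1. *Coarse ranking.* Find a ranking $\tau$ of $S$ such that, for all $\sigma$,
$$V_b(\sigma)-V_b(\tau)\le\tfrac\alpha8d(\sigma,\tau)+\alpha^{17}n^2.\tag{3}$$
Put $G_x(r)=H^\tau_x(r)-H^\tau_x(\tau(x))$.
2. *Screening.* For each $x$ with $\tau(x)>4n'$, estimate all $G_x(r)$, $r\le\tau(x)$, within $\alpha\tau(x)/8$. Dismiss $x$ if no estimate exceeds $3\alpha\tau(x)/8$. Abort if more than $5n'$ arms remain.
3. *Targets.* For each remaining $x$, find a rank $r_x$ such that
$$G_x(r_x)\ge\tfrac\alpha4|r_x-\tau(x)|,\tag{4}$$
$$G_x(r)-G_x(r_x)\le\alpha|r-r_x|+\tfrac12\alpha^7n\quad\text{for all }r.\tag{5}$$
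4. *Sorting.* Sort the remaining arms by the keys $k_x=r_x+\frac12\operatorname{sgn}(r_x-\tau(x))$, breaking ties by $\tau$. Return the first $n'$.

**Lemma 2.** *Let $\|P\|\le1/4$ and $\alpha_*\varepsilon/K\le\alpha\le\alpha_*$. With probability at least $1-\delta/K$, the output of Prune is the beginning of an $\alpha$-settled ranking of $S$ for $a+P$. The procedure can be implemented with either budget*
$$\mathcal O\left(nL\alpha^{-2}\log^5(1/\alpha)\right)\quad\text{or}\quad\mathcal O\left(nL\alpha^{-2}+\alpha^{-35}(n+L)\right).$$

## 4. Limits of Exploration for Voting Bandits

In this section $\delta\le1/10$, and the bounds concern the expected number of duels.

### 4.1. Electing

**Theorem 2.** *Let $\Lambda\le1/4$. An algorithm which finds the Kemeny winner with risk $\delta$ on all matrices of radius at least $\Lambda$ needs $\Omega(K\log(1/\delta)/\Lambda^2)$ duels on one of them.*

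This standard bound is proved in Appendix A.4. When $\delta\le\Lambda/K$, it matches the second bound of Theorem 1, and the first up to $\log^5(2/\Lambda)$.

### 4.2. Certifying

**Theorem 3.** *There is an absolute constant $\Lambda_0>0$ with the following property. For all $K\ge30$ and $\Lambda\le\Lambda_0$, there is a matrix of radius at least $\Lambda$ on which every algorithm that certifies with risk $\delta$ needs*
$$\Omega\left(\frac{K^2\log(1/\delta)}{\Lambda^2}\right)\text{ duels.}$$

Theorem 1 of Urvoy et al. (2013) gives $\mathcal O(K^2\Lambda^{-2}\log\frac K{\delta\Lambda})$. For $\delta\le\Lambda/K$, this is therefore the optimal rate for certifying.

The construction, in Appendix A.5, has many optimal rankings, all with the same robust winner. Each of $\Omega(K^2)$ triples of arms comes near the top in one of them. Changing two entries inside any such triple can dethrone the winner. The modified matrix has a tiny radius, so only a certifying algorithm has to rule it out.

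### 4.3. Copeland and Slater bandits

Theorem 1 does not extend to these two rules. A Copeland winner has the most majority victories. A Slater winner heads a ranking with the fewest *upsets*, that is, pairs ordered against the majority.

**Property 1.** *Let $K$ be an odd multiple of 3 and $\varepsilon\le1/4$. If Definition 1 uses the Copeland or Slater rule, electing needs $\Omega(K^2\log(1/\delta)/\varepsilon^2)$ duels.*

The short proof is in Appendix A.6. Quadratic bounds for Copeland are already known (Bengs et al., 2024).

## 5. Conclusion

We showed that a stable Kemeny winner can be elected at nearly the cost of a Borda winner, with no transitivity assumption. Certifying the same winner can cost $K$ times more.

These results are theoretical. The constants are large, and CLAMP solves Kemeny problems on estimated matrices. Appendix B gives a polynomial-time algorithm for a known matrix and fixed $\varepsilon$, but we do not obtain both forms of efficiency at once. We also leave open whether the factor $\log K$ is needed at constant risk.

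## A. Proofs

Put $c_p(\sigma,\pi)=|\sigma[p]\setminus\pi[p]|$. For rankings of the same set, a decomposition into adjacent swaps gives
$$|V_b(\sigma)-V_b(\pi)|\le\|b\|d,\qquad V_{J^\pi}(\sigma)-V_{J^\pi}(\pi)=-d,$$
$$\sum_pc_p\le d,\qquad\sum_x|\sigma(x)-\pi(x)|\le2d,$$
where $d=d(\sigma,\pi)$. Also $c_p^2\le d$, since arms crossing position $p$ in opposite directions are inverted.

If $\|b\|\le1$, then $H_x^\pi$ is 1-Lipschitz and
$$|H^\sigma_x(r)-H^\pi_x(r)|\le2\max\{c_{r-1},c_r\},\tag{6}$$
even when $\sigma$ ranks more arms than $\pi$. Indeed, the first sum runs over $\sigma[r]\setminus\{x\}$ if $\sigma(x)\le r$, and over $\sigma[r-1]$ otherwise. The same holds for $\pi$. In each of the four cases the two sets differ by at most $\max\{c_{r-1},c_r\}$ exchanges.

Constants hidden in the correctness arguments do not depend on $\alpha_*$.

### A.1. Proof of Theorem 1

**1 - Sample complexity.** Round $t$ has $\alpha_t=\alpha_*\varepsilon4^{-t}$ and $n_t\ge2$ arms. If round $t+1$ is executed, then $n_{t+1}\le2\alpha_tn_t\le4^{-70}n_t$. Hence $n_t\le4^{-70t}K$ and $4^{35t}\le\sqrt K$. Moreover $\|P\|\le4\alpha_0$, so Lemma 2 applies in every round.

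Summing its first budget gives the first bound. Summing the second gives
$$\mathcal O\left(KL\varepsilon^{-2}+\varepsilon^{-35}(K+\sqrt KL)\right),$$
which is $\mathcal O(KL/\varepsilon^2)$ under the stated condition.

**2 - Correctness.** With probability at least $1-\delta$, all rounds succeed. Let $\pi_t$ be the full settled ranking of $S_t$ provided by Lemma 2, and put
$$b=a+\sum_t3\alpha_tJ^{\pi_t}.$$
On $S_t\times S_t$, the terms before round $t$ sum to the matrix $P$ used in that round. The terms after it have total norm at most $\alpha_t$. The slope in (1) and (2) is thus at most $\alpha_t-3\alpha_t+\alpha_t$, so $\pi_t$ is $\alpha_t$-locked for $b$.

By Lemma 1, the output is first in every maximizer of $V_b$. With $r=\|b-a\|$, it is therefore the Kemeny winner of $\frac12+b/(1+2r)$. This is a preference matrix within $2r\le8\alpha_0<\varepsilon$ of $\boldsymbol\mu$. □

### A.2. Proof of Lemma 1

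Let $\sigma$ maximize $V_b$ on all arms. Writing $n,\alpha,\pi$ for $n_t,\alpha_t,\pi_t$, we prove by induction:

- **(a)** $\sigma(x)\le(1+\alpha^2)n$ for $x\in S_t$, and $\sigma(x)>(1-\alpha^2)n$ for $x\notin S_t$;
- **(b)** $\sum_{p\le n}c_p(\sigma,\pi)\le\alpha^{10}n^2$.

When $n=1$, (a) is the lemma. At $t=0$, (a) is trivial, and (1) gives $d(\sigma,\pi)\le\alpha^{13}n^2$, hence (b). Assume both at a round with $n\ge2$, and put $n'=n_{t+1}\in[\alpha n,n/2]$.

**1 - Displacements are small.** The sequence $c_p$ starts at zero and changes by at most one at each step. By (b), its maximum over $p\le n$ satisfies $c\le\sqrt2\alpha^5n$.

Take $x\in S_t$ and $r=\min\{\sigma(x),n\}$. The rank $\sigma(x)$ maximizes $H^\sigma_x$, so (6) gives
$$H^\pi_x(r)-H^\pi_x(\pi(x))\ge-4c-(\sigma(x)-r).$$
Put $W=7\alpha^4n$. Comparing with (2), we obtain
$$|r-\pi(x)|\le W+(\sigma(x)-r)/\alpha.$$
If $\sigma(x)>n$, this and (a) imply $\pi(x)\ge n-W-\alpha n>3n/4$. Also $\sigma(x)\le3n/4$ implies $x\in S_t$. Therefore
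$$\sigma(x)\le\tfrac34n\ \text{ or }\ \pi(x)\le\tfrac34n\quad\Longrightarrow\quad|\sigma(x)-\pi(x)|\le W.\tag{7}$$
Since $W\le\alpha_{t+1}^2n'$, this proves (a) at round $t+1$.

**2 - A cheap cut.** At least $n/8$ integers lie in $[n/2,3n/4]$. By (b), one of them satisfies $c_p\le8\alpha^{10}n$. Let $T=\sigma[p]\subseteq S_t$. Let $\pi^\circ$ list $T$ and then $S_t\setminus T$, both in the order of $\pi$.

Consider a pair inverted between $\pi$ and $\pi^\circ$. By (7), both of its $\pi$-ranks lie in $(p-W,p+W]$. It also contains one of the $2c_p$ arms of $T\triangle\pi[p]$. Hence
$$d(\pi^\circ,\pi)\le4c_pW\le224\alpha^{14}n^2.$$

Obtain $\sigma^\circ$ from $\pi^\circ$ by ordering $T$ as in $\sigma$. A prefix of an optimal ranking is optimal for its own arms, so
$$V_b(\sigma^\circ)\ge V_b(\pi^\circ)\ge V_b(\pi)-224\alpha^{14}n^2.$$
By (1),
$$\sum_{q\le p}c_q(\sigma,\pi)\le d(\sigma^\circ,\pi)\le225\alpha^{13}n^2.$$

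**3 - The next round.** Let $\pi'$ be the restriction of $\pi$ to $S_{t+1}$. Condition (1) at rounds $t+1$ and $t$ gives
$$-\alpha^{14}n^2\le V_b(\pi_{t+1})-V_b(\pi')\le\alpha^{14}n^2-\alpha\,d(\pi_{t+1},\pi').$$
Thus $d(\pi_{t+1},\pi')\le2\alpha^{13}n^2$. As $n'\le p$, the triangle inequality for $c_q$ yields
$$\sum_{q\le n'}c_q(\sigma,\pi_{t+1})\le227\alpha^{13}n^2\le(\alpha/4)^{10}(\alpha n)^2,$$
which proves (b) at round $t+1$. □

### A.3. Proof of Lemma 2

Parts 1 and 2 assume that the specifications in Algorithm 2 are met. Parts 3 to 5 implement them.

**1 - Few arms want to move.** Take any targets satisfying (4), and put $D_x=|r_x-\tau(x)|$ and $M=\sum_xD_x$. We claim that
$$M=\mathcal O(\alpha^{15}n^2).\tag{8}$$

Work with $b+\frac\alpha8J^\tau$, which has norm at most one. For this matrix, moving $x$ alone to its target gains at least $\alpha D_x/8$, while by (3) no ranking gains more than $\alpha^{17}n^2$.

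Select each arm independently with probability $q$. Give selected arms their key $k_x$, give the others the key $\tau(x)$, and sort, breaking ties by $\tau$. The resulting gain differs from the sum of the individual gains only through pairs of selected arms. Such a pair contributes at most 2 to the difference, and contributes nothing unless
$$|\tau(x)-\tau(z)|\le D_x+D_z.$$
Charging each pair to its larger displacement shows that at most $4M$ pairs satisfy this inequality. Taking expectations,
$$q\alpha M/8-8q^2M\le\alpha^{17}n^2.$$
The choice $q=\alpha/128$ proves (8).

**2 - Correctness.** An arm which is screened but not dismissed has a move gaining more than $\alpha\tau(x)/4$. This move satisfies (4) and has length greater than $\alpha^2n$. By (8), at most $\alpha n$ arms have such a move, so the algorithm does not abort.

For the analysis only, give each dismissed arm a target maximizing $G_x(r)-\alpha|r-\tau(x)|$. This target satisfies (4) and (5). All upward moves of a dismissed arm gain at most $\alpha\tau(x)/2$, so $r_x\ge\tau(x)/2>2n'$.

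Let $\pi$ sort *all* arms by their keys. The count in Part 1 gives $d(\pi,\tau)\le4M$. We also have
$$|\pi(x)-r_x|\le5\sqrt M.$$
Indeed, the difference is caused only by arms $z$ with $D_z\ge1$ whose segment from $\tau(z)$ to $k_z$ contains $k_x$. At most $\sqrt M$ of them have $D_z>\sqrt M$. The others start within $\sqrt M+\frac12$ of $k_x$, so they number at most $4\sqrt M$.

By (8), $5\sqrt M\le n'$. No dismissed arm is therefore in $\pi[n']$, and the output is the beginning of $\pi$.

Replacing $\tau$ by $\pi$ in (3) costs $\mathcal O(M)$, which gives (1). By (6), replacing $(\tau,r_x)$ by $(\pi,\pi(x))$ in (5) costs $\mathcal O(\sqrt M)=\mathcal O(\alpha^{7.5}n)$, which gives (2). Thus $\pi$ is settled.

**3 - A zooming scheme.** We use a noisy version of Ekeland's (1974) variational principle. Let $F$ be a function on a finite metric space of diameter at most $B$, and let $0<s\le B$. Put
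$$R=\lceil\log_2(B/s)\rceil+2,\qquad\eta=\frac\alpha{12R},\qquad\lambda_k=\frac\alpha2+6k\eta.$$
Start at any point $z_0$. For $k<R$, suppose that fresh samples give a function $\hat F_k$ with $\hat F_k(z_k)=0$ and
$$|\hat F_k(y)-(F(y)-F(z_k))|\le\eta\,(d(y,z_k)+s)\quad\text{for all }y.\tag{9}$$
Let $z_{k+1}$ maximize $\hat F_k(y)-\lambda_kd(y,z_k)$, and put $d_k=d(z_k,z_{k+1})$. Comparing this maximizer with $z_k$ and with an arbitrary $y$ gives
$$F(z_{k+1})-F(z_k)\ge(\lambda_k-\eta)d_k-\eta s,$$
$$F(y)-F(z_{k+1})\le(\lambda_k+\eta)d(y,z_{k+1})+2\eta(d_k+s).$$
The first inequality at $k+1$ and the second at $y=z_{k+2}$ give $4d_{k+1}\le2d_k+3s$. Hence $d_{R-1}\le2s$. Using the second inequality at $R-1$, and summing the first, we obtain
$$F(y)-F(z_R)\le\alpha\,d(y,z_R)+s,\qquad F(z_R)-F(z_0)\ge\tfrac\alpha3d(z_R,z_0)-\tfrac{\alpha s}{12}.\tag{10}$$

**4 - Screening and targets.** The matrix $P$ is known, so a duel gives a bounded unbiased estimate of an entry of $b$. Below, each estimation task fails with probability at most $e^{-CL}$, where $C$ is as large a constant as needed. There are only polynomially many tasks in $K/\varepsilon$, so the total risk is at most $\delta/K$.

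To screen $x$, draw opponents uniformly among the arms ahead of it. By Hoeffding's inequality, $\mathcal O(L/\alpha^2)$ duels suffice.

To find a target, apply Part 3 to $G_x$ with $z_0=\tau(x)$, $B=n$ and $s=\alpha^7n/6$. Return $z_R$ if $|z_R-z_0|\ge s$, and $z_0$ otherwise. In both cases (10) implies (4) and (5).

To obtain (9), draw the $j$-th opponent above or below rank $z_k$ with probability $1/(Z(j+s))$. The normalizer satisfies $Z\le2\log(1+n/s)=\mathcal O(R)$. For a move of length $D$, an importance-weighted sample is bounded by $Z(D+s)$ and has second moment at most $Z(D+s)^2$. By Bernstein's inequality, $\mathcal O(RL/\eta^2)$ duels per iteration suffice.

The at most $5n'$ targets thus cost $\mathcal O(n'L\alpha^{-2}\log^4(1/\alpha))$. Since $n'\le\min\{n,\alpha n+1\}$, this fits both budgets.

**5 - The coarse ranking.** Put $\gamma=\alpha^{17}$.

*Second budget.* Consider the rankings formed by $k=\lceil1/\gamma\rceil$ possibly empty blocks, each sorted by arm index. There are at most $k^n$ of them, and every ranking is within distance $\gamma n^2/2$ of one. By Hoeffding's inequality, $\mathcal O((n\log k+L)/\gamma^2)$ uniform duels estimate all their values within $\gamma n^2/4$. The empirical best satisfies (3).

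*First budget.* Apply Part 3 to $V_b$, with $\alpha/8$ in place of $\alpha$, $B=n^2$ and $s=\gamma n^2$. Then (10) gives (3). It remains to obtain (9) with
$$\mathcal O\left(nL\eta^{-2}\log(1/\gamma)\log(1/\eta)\right)\tag{11}$$
duels per iteration. We use the distance-biased sampling of Ailon et al. (2014), with an analysis that gives $\eta^{-2}$ in place of their $\eta^{-3}$.

Label the arms by their ranks in the current ranking. Put $\ell_{ij}=|i-j|+\gamma n$ and
$$Z=\sum_{i<j}1/\ell_{ij}\le n\log(1+1/\gamma).$$
For a small $\theta$, draw $\lceil ZL/\theta^2\rceil$ pairs with probabilities $1/(Z\ell_{ij})$. Each draw has importance weight at most $\theta^2\ell_{ij}/L$. Let $e$ be the skew-symmetric error of the resulting unbiased estimate of $a$.

By Bernstein's inequality, a fixed combination of the $e_{ij}$, with bounded coefficients supported on a set $\Pi$ of pairs, has absolute value
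$$\mathcal O\Big(\theta\sqrt{u\textstyle\sum_\Pi\ell_{ij}}+\theta^2u\max_\Pi\ell_{ij}\Big)\tag{12}$$
except with probability $e^{-CuL}$, for any $u\ge1$.

For a ranking $\sigma$, write $\sigma_j=\sigma(j)$, $D_j=|\sigma_j-j|$ and $E_j=D_j+\gamma n$. Then $E:=\sum_jE_j\le2d(\sigma,\mathrm{id})+\gamma n^2$. Twice the error in (9) is the absolute value of
$$\sum_j\sum_{i\ne j}e_{ij}\big[\operatorname{sgn}(\sigma_j-i)-\operatorname{sgn}(j-i)\big]+\sum_{i<j}e_{ij}q_{ij},$$
where
$$q_{ij}=\operatorname{sgn}(\sigma_j-\sigma_i)-\operatorname{sgn}(\sigma_j-i)-\operatorname{sgn}(j-\sigma_i)+\operatorname{sgn}(j-i).$$
The $j$-th inner sum depends only on $(j,\sigma_j)$. It involves at most $D_j$ pairs, all with $\ell_{ij}\le E_j$. By (12) and a union bound, it is $\mathcal O(\theta E_j)$.

Name each pair with $q_{ij}\ne0$ so that $D_i\le D_j$. Then $D_i\ge1$, the index $i$ is within $D_i$ of $j$ or of $\sigma_j$, and $\ell_{ij}\le2E_j$. Let $k$ be the power of two with $k\le D_i<2k$. There are two cases.

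- *Pairs with $k<\theta E_j$.* For a given $j$, all these $i$ lie within $2\theta E_j$ of $j$ or $\sigma_j$. The two windows contain $\mathcal O(\theta E_j)$ indices, all with $\ell_{ij}\le3E_j$. By Bernstein's inequality, their total sampled weight is $\mathcal O(\theta E_j)$, simultaneously for all $(j,\sigma_j)$. The same bound follows for $\sum_i|e_{ij}|$ over the windows.

- *Pairs with $k\ge\theta E_j$.* Fix $k$. Let $N_k$ count the arms with displacement at least $k$, and let $M_k$ sum $E_j$ over those among them with $E_j\le k/\theta$. The coefficients are determined by these $N_k$ arms and their new ranks, which leaves at most $n^{2N_k}$ possibilities. Each $j$ has $\mathcal O(k)$ partners, so $\sum_\Pi\ell_{ij}=\mathcal O(kM_k)$ and $\max_\Pi\ell_{ij}\le2k/\theta$. Using (12) with $u=N_k$ and a union bound, the contribution is $\mathcal O(\theta\sqrt{kN_kM_k}+\theta kN_k)$.

Now $\sum_kkN_k\le2E$ and $\sum_kM_k\le(1+\log_2(1/\theta))E$. By Cauchy–Schwarz, the total error is $\mathcal O(\theta E\sqrt{\log(1/\theta)})$ for all $\sigma$ at once. Taking $\theta$ to be a small multiple of $\eta/\sqrt{\log(1/\eta)}$ proves (9) at the cost (11). □

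### A.4. Proof of Theorem 2

We use Lemma 1 of Kaufmann et al. (2016). If $N_e$ counts the duels on a pair $e$, and $\mathcal E$ is an event determined by the run, then
$$\sum_e\mathbb E_{\boldsymbol\mu}[N_e]\,\mathrm{kl}(\mu_e,\nu_e)\ge\mathrm{kl}\big(\mathbb P_{\boldsymbol\mu}(\mathcal E),\mathbb P_{\boldsymbol\nu}(\mathcal E)\big),\tag{13}$$
where kl is the Bernoulli divergence. The right side is $\Omega(\log(1/\delta))$ when $\mathbb P_{\boldsymbol\mu}(\mathcal E)\ge1/3$ and $\mathbb P_{\boldsymbol\nu}(\mathcal E)\le\delta$.

In $\boldsymbol\mu$, let arm 1 beat all others with probability $\frac12+\Lambda$, and let all other pairs tie. Obtain $\boldsymbol\nu$ by making an arm $j\ne1$ beat all others with this probability. A Condorcet winner heads every optimal ranking, so both matrices have radius at least $\Lambda$. By (13), arm $j$ takes part in $\Omega(\log(1/\delta)/\Lambda^2)$ duels under $\boldsymbol\mu$. Summing over $j$ counts each duel at most twice. □

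### A.5. Proof of Theorem 3

**1 - Construction.** Fix $h\ge1$ and $\kappa=10^{-10}$. We define a skew-symmetric matrix $A$, saying that $x$ beats $y$ by $A_{xy}$.

The *frame arms* form levels $k=0,\dots,2h$. Level $k$ has three classes $C_{k,0},C_{k,1},C_{k,2}$, each of size $m_k=3^{\lceil k/2\rceil}$. Class indices are taken modulo 3.

- A frame arm beats every frame arm of a higher level by 1.
- In a level $k\ge1$, $C_{k,c}$ beats $C_{k,c+1}$ by 1.
- Level 0 is transitive, with margins 1 in the order $C_{0,0},C_{0,1},C_{0,2}$. Its first arm is called $w$.

The *free arms* have two sides. A left arm has a digit in $\{0,1,2\}$ at each odd level, and digit 1 at level 0. A right arm has a digit at each positive even level, and digit 0 at level 0. For each string of $h$ digits there are two left arms and one right arm. An arm with digit $c$ at level $k$ loses to $C_{k,c}$ by $\kappa$ and beats $C_{k,c+1}$ by $\kappa$.

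All other entries are zero. We will use three facts:

- a complete level has total margin zero against any free arm;
- levels $0,\dots,k$ contain at most $9m_k$ arms;
- if the digits above level $k$ are prescribed on each side, at most $3m_k$ free arms match.

There are $12\cdot3^h-6$ arms. Take the largest $h$ for which this is at most $K$, so that $9^h=\Omega(K^2)$. Pad with arms which lose to all the original ones by 1. They come last in every optimal ranking considered below, and we ignore them.

**2 - The winner is robust.** Let $\|b-A\|\le\kappa^2$, let $\sigma$ maximize $V_b$, and suppose that $w$ is not first.

Call $p\ge1$ *sparse* if $\sigma[p]$ contains fewer than $p/100$ frame arms. In $A$, the arm $w$ beats every other frame arm by 1 and loses to no arm. Since moving it to the top does not gain, $\sigma(w)-1$ is sparse. Let $p$ be the largest sparse value.

Let $k\ge0$ be the smallest level such that, on each side, all free arms of $\sigma[p]$ have the same digits above $k$. Put $m=m_k$. Then $0.99p\le3m$, so $p\le4m$.

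If a frame arm of level at most $k$ has rank $r>p$, then $r$ is not sparse. Moving this arm to the top gains at least $r/100-18m-2\kappa r$. Hence all these arms lie in $\sigma[\ell]$, where $\ell=\min\{K,2000m\}$.

Now rearrange the frame arms of $\sigma[\ell]$ within the positions they occupy. Sort them stably by level, and order the classes of level $k$ as $0,1,2$. This removes all $u$ upsets between different levels in this prefix. It also decreases the number of upsets in level $k$ by some $v\ge0$.

For $k\ge1$, a triple with one arm from each class of level $k$ has one or two upsets, and each pair from different classes lies in $m$ triples. Thus $v$ is the number of triples with two upsets, divided by $m$.

All other contributions to $V_b$ change by at most $\kappa\ell^2$. By optimality,
$$u+v\le\kappa\ell^2<m^2/500.\tag{14}$$

*Case $k=0$.* Here $p\le4$, so the first arm of $\sigma$ is free. By (14), $u=v=0$, and the first three frame arms are those of level 0, in order. Moving the first arm just behind the level-0 arm which beats it gains at least $\kappa-\kappa^2\ell>0$, a contradiction.

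*Case $k\ge1$.* By minimality of $k$, two free arms of $\sigma[p]$ have different digits at level $k$, say $c$ and $c+1$. Put $N_c(q)=|C_{k,c}\cap\sigma[q]|$.

Suppose that both $N_c-N_{c+1}$ and $N_{c+1}-N_{c+2}$ are everywhere at most $m/4$. Each of the middle $m/3$ arms of $C_{k,c+1}$ then has at least $m/12$ arms of $C_{k,c+2}$ ahead of it, and at least $m/12$ arms of $C_{k,c}$ behind it. All these triples have two upsets, so $v\ge m^2/432$, against (14).

One of our two free arms, say $x$ with digit $e$, therefore has $N_e(q)-N_{e+1}(q)>m/4$ for some $q\le\ell$. More than $m/4$ arms of level $k$ lie on each side of $q$. Every lower-level arm outside $\sigma[q]$, and every higher-level arm inside it, thus accounts for more than $m/4$ of the $u$ upsets. There are fewer than $m/125$ such arms.

Since complete levels contribute zero,
$$\sum_{z\in\sigma[q]}A_{zx}\ge\kappa(m/4-m/125).$$
The same sum over the arms currently ahead of $x$ is at most $\kappa p/100\le\kappa m/25$. Moving $x$ just behind $\sigma[q]\setminus\{x\}$ gains at least $\kappa m/5-\kappa^2\ell>0$, again a contradiction.

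Hence $w$ is first in every maximizer of $V_b$.

**3 - Two entries can change the winner.** Choose two left arms $x_1,x_2$ with the same digits, and any right arm $y$. Obtain $A'$ from $A$ by letting $x_1$ beat $y$, and $y$ beat $x_2$, by $\kappa$. We show that some maximizer of $V_{A'}$ starts with $x_1$.

Arms of one frame class tie with each other and have identical margins against all other arms. Moving them next to their best-placed member cannot decrease the value, and does not split another contiguous class. Some maximizer therefore has all classes contiguous. Call the gaps between classes, and the two ends, *slots*. The value of a slot for a free arm $x$ is the sum of $A_{zx}$ over the frame arms ahead of that slot.

Suppose that in this maximizer the next class $Z'$ after a class $Z$ beats $Z$. Choose the level $k$ of $Z$ as large as possible. The levels above $k$ then come last, in increasing order, and each has a cyclic order $e,e+1,e+2$.

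Such a level $j$ offers a slot of value $\kappa m_j$ to every arm whose digit there is $e$ or $e+1$. For the same arm, the slot between $Z$ and $Z'$ is worth at most $\kappa(1+3+\dots+m_j/3)<\kappa m_j$. Apart from $x_1,x_2,y$, the arms in that slot therefore have prescribed digits above $k$. The slot holds at most $3m_k+3\le6m_k$ arms. Moving $Z'$ just ahead of $Z$ gains at least $|Z'|(m_k-6\kappa m_k)>0$, which is impossible.

The frame is thus *canonical*: its levels are in order, level 0 is in its transitive order, and every other level is in a cyclic order.

In a canonical frame, each free arm has a unique best slot, better than all others by at least $\kappa$. It is the slot between $C_{k,c}$ and $C_{k,c+1}$, at the highest level $k$ where the arm has a digit $c$ and these two classes appear in that order. Level 0 always qualifies. A left arm and a right arm never share their best slot.

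Let $V^*$ be the value under $A$ when all free arms take their best slots. It is the same for all canonical frames, because rotating the classes of a level $k\ge1$ together with its digits preserves $A$.

If the order is $x_1,y,x_2$, one of these three arms misses its best slot. Then $V_A\le V^*-\kappa$ and $V_{A'}=V_A+\kappa$. For any other order, $V_{A'}\le V_A\le V^*$. Hence $\max V_{A'}\le V^*$.

Finally, rotate each positive level so that it starts with class $c+1$, where $c$ is the digit of $x_1$ or of $y$ at that level. All three arms then have their best slots at level 0, with $y$ ahead of $x_1$ and $x_2$. Moving $x_1$ to the very top loses $\kappa$ under $A$ and creates the order $x_1,y,x_2$. The resulting ranking $\sigma'$ has $V_{A'}(\sigma')=V^*$, so it is optimal.

**4 - Summation.** Put $\Lambda_0=\kappa^2/4$, $\rho=\Lambda/\kappa^2$ and $\boldsymbol\mu=\frac12+\rho A$. By Part 2, $\boldsymbol\mu$ has winner $w$ and radius at least $\Lambda$. For small $\zeta>0$, the matrix
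$$\boldsymbol\nu=\tfrac12+\rho A'+\zeta J^{\sigma'}$$
has the unique Kemeny winner $x_1$.

We may assume that the expected number of duels under $\boldsymbol\mu$ is finite. Apply (13) to the event that $w$ is returned, and let $\zeta\to0$. Since $\mathrm{kl}(\frac12,\frac12+\rho\kappa)=\mathcal O(\Lambda^2)$, we obtain
$$\mathbb E_{\boldsymbol\mu}[N_{x_1y}+N_{x_2y}]=\Omega\left(\log(1/\delta)/\Lambda^2\right).$$
The $9^h=\Omega(K^2)$ choices of the two digit strings use disjoint pairs. Summing over them proves the theorem. □

### A.6. Proof of Property 1

Give every pair probability $\frac12\pm\varepsilon$, so that the majority tournament is constant on $B(\boldsymbol\mu,\varepsilon)$. By (13), it suffices to find $\Omega(K^2)$ edges whose individual reversal invalidates the output with probability at least $1/3$.

*Copeland.* Take a regular tournament. Reversing an edge in favor of $j$ makes $j$ the only winner. All arms except at most one are returned with probability at most $1/2$, which provides the required edges.

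*Slater.* Take three transitive groups of size $k=K/3$, with $X$ beating $Y$, $Y$ beating $Z$, and $Z$ beating $X$. Counting the $k^3$ cyclic triangles shows that every ranking has at least $k^2$ upsets, and strictly more if some triangle has two.

By symmetry, assume that the output lies in $Y$ with probability at least $1/3$. Reverse any of the $k^2$ edges $z\to x$ from $Z$ to $X$. The order $X,Y,Z$ now has $k^2-1$ upsets. A ranking headed by $y\in Y$ benefits from the reversal only if $z\to x$ was an upset. In that case the triangle $xyz$ had two upsets, so the ranking still has at least $k^2$. No arm of $Y$ is therefore a winner. □

## B. Additional content

### B.1. A note about running time

Deciding whether an arm is a Kemeny winner is complete for parallel access to NP (Hemaspaandra et al., 2005). Lemma 1 shows that a constant radius removes this difficulty.

**Property 2.** *Given $\boldsymbol\mu$, an $\varepsilon$-winner can be computed with risk $\delta$ in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size and $\log(1/\delta)$.*

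*Proof.* We use the local search of Kenyon-Mathieu & Schudy (2007). It relies on the additive scheme of Frieze & Kannan (1999): on $n$ arms, a ranking within $\gamma n^2$ of the optimal value can be found with risk $\delta'$ in time $2^{\mathrm{poly}(1/\gamma)}\,\mathrm{poly}(n)\log(1/\delta')$.

Put $\alpha=\alpha_*\varepsilon$, $n_0=K$ and $n_{t+1}=\lceil\alpha n_t\rceil$. Starting from any ranking $\pi$, apply the following moves as long as one succeeds:

- move one arm, if this gains more than $\alpha$ times its displacement;
- run the additive scheme on some $\pi[n_t]$ with $\gamma=\alpha^{14}/2$, and accept the result if it gains more than $\gamma n_t^2$.

Each move gains at least $\gamma$, so there are $\mathcal O(K^2/\gamma)$ moves, and the risk can be split among all calls. At the end, the restriction of $\pi$ to each $\pi[n_t]$ is $\alpha$-settled for $a$, hence $\alpha$-locked for $a+2\alpha J^\pi$. Lemma 1 with $\alpha_t=\alpha$, followed by the rescaling of Appendix A.1, shows that the first arm is an $\varepsilon$-winner. □
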